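# Continuous Asymptotic Controllability Is Equivalent to Stabilization by Continuous Time-Invariant Feedback with Infinite-Dimensional Memory

Claude

*Autonomous unpublished manuscript*

*Abstract*— Sampled-data feedback can stabilize systems that violate Brockett's condition, but it relies on an external clock. We determine when the clock can be removed without giving up continuity. For a locally Lipschitz system, suppose that the states of each ball can be steered uniformly to zero by open-loop inputs that depend continuously on the initial state, with small inputs and small excursions for small states. We prove that this holds if and only if the system is uniformly globally asymptotically stabilizable by a continuous time-invariant dynamic feedback with state in $\ell^2$ that is Lipschitz on bounded sets away from the origin. It also holds if and only if the system is semi-globally stabilizable by a continuous time-invariant feedback with $n+2$ integrators and one scalar delay line. In both cases the controller state needs no special initialization and converges to zero. The result covers all smooth bracket generating driftless systems. It also covers a polynomial system that no continuous time-periodic feedback of finite order can stabilize.

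## I. INTRODUCTION

Let a control system

$$\dot x=f(x,u),\quad (x,u)\in\mathbb R^n\times\mathbb R^m,\quad f(0,0)=0\tag{1}$$

be given, with $f$ locally Lipschitz, and let $\pi(t,\xi,u)$ be its trajectory from $\xi$ at time $0$. The classes $K_\infty$ and $KL$ have their usual meaning. Euclidean and Hilbert norms are written $|\cdot|$. We put $r^+=\max\{r,0\}$, $r^-=(-r)^+$ and $\operatorname{sat}v=v/\max\{1,|v|\}$. A *cutoff* is a Lipschitz function with values in $[0,1]$.

Tsinias and Theodosis [1]–[3] study semi-global stabilization of (1) by sampled-data feedback $u=k(t,x(T_i))$, $t\in[T_i,T_{i+1})$. Such feedback is not subject to Brockett's condition [4], which requires $f$ to map each neighborhood of $(0,0)$ onto a neighborhood of $0$. It has two ways of escaping the condition. It may be discontinuous in the state, as in [5], and it is driven by a clock, as are Coron's periodic feedbacks [6], [7].

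Brockett's theorem is commonly read as saying that discontinuity or time dependence is unavoidable, because the condition remains necessary for continuous time-invariant dynamic feedback of every finite order [8, Chapter 11]. Recent work on such obstructions includes [9]–[11]. We show that this reading fails once the order is allowed to be infinite. The only remaining obstruction is the following open-loop one.

**Property 1 (continuous asymptotic controllability):** For every $R>0$ there are $\beta_R\in KL$ and a continuous map $\xi\mapsto u_\xi$ from $\{|\xi|\le R\}$ into $L^1_{\rm loc}(\mathbb R^+;\mathbb R^m)$ such that

$$|\pi(t,\xi,u_\xi)|\le\beta_R(|\xi|,t),\qquad |u_\xi(t)|\le\beta_R(|\xi|,0),\qquad t\ge0.\tag{2}$$

**Remark 1:** Any controller whose closed loop satisfies (2) and whose input depends continuously on $x(0)$ yields Property 1, whether it is sampled, time-varying, dynamic or delayed. The property is stronger than asymptotic controllability. It fails for Artstein's circles (see [12]), where some states on an invariant circle must approach zero clockwise and others counterclockwise.

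We use two classes of time-invariant controllers. The first has countably many integrators:

$$u=K(x,z),\qquad \dot z=L(x,z),\qquad z\in\ell^2.\tag{3}$$

We call (3) *regular* if $K$ and $L$ are continuous, vanish at the origin, and are Lipschitz on every shell $\{r\le|(x,z)|\le R\}$ with $r>0$. It *globally stabilizes* (1) if, for some $\beta\in KL$, all maximal solutions $W=(x,z)$ of the closed loop exist on $\mathbb R^+$ and satisfy

$$|W(t)|\le\beta(|W(0)|,t).\tag{4}$$

The second class has finitely many integrators $\eta$ and one scalar delay line $z$:

$$u(t)=K(x_t,\eta_t,z_t),\qquad \dot\eta(t)=L(x_t,\eta_t,z_t),\tag{5a}$$

$$z(t)=G(x_t,\eta_t,z(t-h)).\tag{5b}$$

Here a subscript $t$ denotes the history on $[t-4h,t]$, with the supremum norm $\|\cdot\|$. The functionals $K,L,G$ are continuous, are bounded on bounded sets, and vanish at zero. An initial history $W_0=(x_0,\eta_0,z_0)$ is any continuous function that satisfies (5b) at $t=0$. We say that (5) *stabilizes (1) with radius $R$* if every initial history with $|(x(0),\eta(0))|\le R$ has a unique solution on $\mathbb R^+$, this solution depends continuously on $W_0$ on compact time intervals, and for some $\beta\in KL$,

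$$\|W_t\|\le\beta(\|W_0\|,t).\tag{6}$$

Both (4) and (6) involve the entire controller state. This excludes a timer $\dot z=1$ and an oscillator that must be started away from rest.

Theorem 1 of Section II shows that Property 1 is equivalent to stabilizability in either class. The closest earlier result is that of Coron [7]. From continuous local steering in small time, he obtains a continuous time-periodic local stabilizer when $n\ge4$ and a Lie rank condition holds. His feedback is static and stabilizes in finite time. Ours has infinite order, but it is time-invariant and needs no assumption on time, dimension or brackets. Infinite-dimensional controllers were used for a different purpose, output feedback at an unobservable target, in [13]. To our knowledge, they have not previously been used to overcome Brockett's condition.

Two ideas are borrowed from elsewhere. Klee [14] removed fixed points by using a closed ray in a noncompact convex set, and Lin and Sternfeld [15] gave a Lipschitz version. This suggested Lemma 2. The delay line uses the increasingly fine oscillations of continuous-time difference equations described in [16]. Applications are given in Section III.

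## II. THE MAIN RESULT

**Theorem 1 (Main Result):** For system (1), the following are equivalent.

(i) Property 1 holds.

(ii) Some regular controller (3) globally stabilizes (1).

(iii) For every $R>0$, some controller (5) with $\eta\in\mathbb R^{n+2}$ stabilizes (1) with radius $R$.

**Remark 2:** The controller in (ii) is uniformly continuous on bounded sets and is robust to small errors (Corollary 1). In (iii), every sufficiently small $h$ will do. The functionals constructed for (iii) need not be uniformly continuous, and we claim no robustness for them.

The proof uses two lemmas. The first gives a finite-dimensional sample-and-hold mechanism, driven by a signal $p$ in the closed unit disc $D\subset\mathbb C$. It stabilizes while $p$ rotates at a prescribed speed, and it does limited harm otherwise.

**Lemma 1:** Assume Property 1 and write $X=(x,\zeta)\in\mathbb R^{2n}$. There are a continuous, positive definite, proper function $V(X)$, smooth for $X\ne0$, constants $c,c_1,C_1>0$, and locally Lipschitz maps $k,g,\nu$ on $(\mathbb R^{2n}\setminus\{0\})\times D$, with $\nu>0$, such that the following hold.

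(a) $\nu$ is bounded on bounded sets, $|g|\le c_1V$, and $k\to0$ as $X\to0$, uniformly in $p$.

(b) For every continuous signal $p$, the solutions of

$$\dot x=f(x,k(X,p)),\qquad \dot\zeta=\nu(X,p)g(X,p),\qquad \dot\sigma=\nu(X,p)\tag{7}$$

satisfy

$$dV/d\sigma=\Lambda(X,p)V,\qquad |\Lambda|\le c_1,\tag{8}$$

where $\Lambda$ is locally Lipschitz.

(c) If $p=e^{i(\sigma+\theta_0)}$ for $\sigma\in[\sigma_1,\sigma_2]$, with $\theta_0$ constant, then

$$V(X(\sigma_2))\le C_1e^{-c(\sigma_2-\sigma_1)}V(X(\sigma_1)).\tag{9}$$

**Proof:** *Step 1: one family of inputs for all states.* Let $u^j,\beta_j$ be given by Property 1 for the radii $R_1=1$ and $R_{j+1}=\beta_j(R_j,0)+1$. Then $R_j\ge j$. For $j-1<|\xi|\le j$, apply $u^j_\xi$ until time

$$s(\xi)=\frac{j-|\xi|}{|\xi|-j+1},$$

and then apply the input of the family $u^{j+1}$ that belongs to the state reached. Call the result $u_\xi$, and put $u_0=0$.

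This family is continuous in $L^1_{\rm loc}$. Indeed, it equals $u^{j+1}_\xi$ on $|\xi|=j$, and $s(\xi)\to\infty$ as $|\xi|\downarrow j$. By considering the cases $s\ge t$, $t/2\le s<t$ and $s<t/2$, we find

$$|\pi(t,\xi,u_\xi)|\le\max\{\beta_j(j,t),\ \beta_{j+1}(\beta_j(j,t/2),0),\ \beta_{j+1}(R_{j+1},t/2)\}.$$

Thus the trajectories converge to zero uniformly on bounded sets. By (2), there is $\Gamma\in K_\infty$ with $\Gamma(r)\ge2r$ and

$$|\pi(t,\xi,u_\xi)|\le\tfrac12\Gamma(|\xi|),\qquad |u_\xi(t)|\le\tfrac12\Gamma(|\xi|).\tag{10}$$

*Step 2: rescaling and smoothing.* Define $r_j$, $j\in\mathbb Z$, by $r_0=1$ and $r_{j+1}=\Gamma(r_j)$. Since $r_{j+1}\ge2r_j$, there is $\kappa\in K_\infty$, smooth on $(0,\infty)$, with $\kappa(r_j)=2^{j/2}$ and $0<r\kappa'(r)\le\kappa(r)$. It satisfies $\kappa(\Gamma(r))\le2\kappa(r)$. The map $H(x)=\kappa(|x|)x/|x|$, $H(0)=0$, is a homeomorphism of $\mathbb R^n$. Off the origin it is a diffeomorphism, and $|DH(x)|\le|H(x)|/|x|$.

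There are smooth maps $P(\zeta)\ge1$ and $v(p,\zeta)$, defined for $\zeta\ne0$ and $p\in D$, such that the solution of

$$d\bar x/d\theta=P(\zeta)f(\bar x,v(e^{i\theta},\zeta)),\qquad \bar x(\pi)=H^{-1}(\zeta),\qquad \theta\in[\pi,2\pi],\tag{11}$$

satisfies

$$|H(\bar x(\theta))|<2|\zeta|,\qquad |H(\bar x(2\pi))|<|\zeta|/100,\qquad \kappa(|v|)\le2|\zeta|.\tag{12}$$

To see this, put $\xi=H^{-1}(\zeta)$. By Step 1, a smooth $P$ can be chosen so that (12) holds for the input $u_\xi(P(\zeta)(\theta-\pi))$. By Gronwall's inequality, (12) persists for all inputs bounded by $\Gamma(|\xi|)$ and close to this one in $L^1$, with a locally uniform tolerance. Near each $\zeta$, one such input can be chosen that is smooth, compactly supported in $(\pi,2\pi)$, and independent of $\zeta$. The bound and the $L^1$ condition are convex, so a partition of unity combines these choices. A smooth radial cutoff extends the result from the circle to $D$.

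*Step 3: the mechanism.* Put $q=|H(x)|/|\zeta|\in[0,\infty]$. Let $\omega$ be smooth and convex, with $\omega(q)=1$ for $q\le3$ and $\omega(q)=q/4$ for $q\ge5$. Set $V=|\zeta|\omega(q)$, extended by $V=|H(x)|/4$ at $\zeta=0$. Then

$$M\le V\le\tfrac54M,\qquad M:=\max\{|\zeta|,|H(x)|/4\}.\tag{13}$$

Choose a smooth $\mu:\mathbb R^n\to(0,1]$ with $\mu(x)|f(x,0)|\le|x|/100$. Let $\chi_1$ be a cutoff equal to $1$ for $q\le2$ and to $0$ for $q\ge3$. Let $\chi_2$ be a cutoff equal to $0$ for $q\le1/600$ and to $1$ for $q\ge1/300$. Given a smooth positive function $\delta$ on $\mathbb R^{2n}\setminus\{0\}$, to be fixed in Step 4, define

$$\alpha_s=\min\{1,(\operatorname{Im}p)^+/\delta\},\qquad \alpha_r=\chi_1(q)\min\{1,(\operatorname{Im}p)^-/\delta\},\qquad \hat H=\chi_2(q)H(x),$$

$$k=\alpha_rv(p,\zeta),\qquad \frac1\nu=(1-\alpha_r)\mu(x)+\alpha_rP(\zeta),\qquad g=1000\,\alpha_sV\operatorname{sat}\frac{\hat H-\zeta}{\delta}.\tag{14}$$

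Thus $\zeta$ samples $H(x)$ when $\operatorname{Im}p>0$, and the corresponding input is applied when $\operatorname{Im}p<0$. The cutoffs make these maps locally Lipschitz for $X\ne0$. Also $\nu\le1/\mu(x)$ and $\kappa(|k|)\le2V$, which gives (a).

Whenever $\alpha_r=0$,

$$|dH(x)/d\sigma|\le|H(x)|/100.\tag{15}$$

As a function of $(H(x),\zeta)$, $V$ is homogeneous of degree one, so its gradient is bounded. It depends on $H(x)$ only where $q\ge3$, and there (15) holds. This proves (b), with $c_1$ independent of $\delta$.

*Step 4: contraction.* Let $p=e^{i\theta}$ with $\theta=\sigma+\theta_0$. We show that $\delta$ can be chosen so that two full turns, starting at $\theta=0$, at least halve $M$. Together with (8) and (13), this gives (c).

If initially $2^j\le V\le2^{j+1}$, then during the two turns $X$ lies in the compact set

$$\mathcal K_j=\{2^je^{-4\pi c_1}\le V\le2^{j+1}e^{4\pi c_1}\}.$$

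These sets are locally finite in $\mathbb R^{2n}\setminus\{0\}$. It therefore suffices to fix $j$ and prove the assertion when $\bar\delta=\max_{\mathcal K_j}\delta$ is small. Below, $o(1)$ tends to zero with $\bar\delta$, uniformly over solutions in $\mathcal K_j$.

Consider one turn, and let $M_0$ and $h_0$ be the values of $M$ and $|H(x)|$ at its start. For $\theta\in[0,\pi]$, (15) shows that $|H(x)|$ changes by a factor of at most $1.04$. Since $\zeta$ moves toward $\hat H$, it follows that $|\zeta|\le5M_0$. Moreover, $\alpha_s=1$ on $[0,\pi]$ except on two end intervals of length $o(1)$. For $\theta\in[\pi,2\pi]$, $\zeta$ is constant.

**Case 1:** $h_0\ge M_0/40$. On $[0,\pi]$ we have $q\ge1/210$ and $V\ge M_0/168$. In particular, $\hat H=H(x)$. The error $E=|H(x)-\zeta|$ starts at most at $5M_0$ and satisfies $dE/d\theta\le V/25$. When $\alpha_s=1$ and $E\ge\bar\delta$, it satisfies $dE/d\theta\le-999V$. Hence $E(\pi)=o(1)$ and $|\zeta(\pi)|\ge M_0/50$.

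On $[\pi,2\pi]$, as long as $q\le2$, the equation for $x$ agrees with (11) outside a set of measure $o(1)$. The strict inequalities in (12) have a uniform margin on the compact range of $\zeta$. Gronwall's inequality therefore gives $x=\bar x+o(1)$ on all of $[\pi,2\pi]$. At the end of the turn, $|H(x)|<|\zeta|/40$ and $M=|\zeta|\le5M_0$. The next turn thus belongs to Case 2.

**Case 2:** $h_0<M_0/40$. On $[0,\pi]$ we have $|\hat H|\le M_0/38$. For small $\bar\delta$, whenever $|\zeta|\ge M_0/12$,

$$\frac{d|\zeta|}{d\theta}\le-1000\,\alpha_sV\,\frac{|\zeta|-|\hat H|}{|\zeta|+|\hat H|}\le-40\,\alpha_sM_0.$$

Hence $|\zeta(\pi)|\le M_0/12$. On $[\pi,2\pi]$, (15) holds whenever $|H(x)|\ge3|\zeta|$, so $|H(x)|\le1.04M_0/4$. At the end of the turn, $M\le M_0/12$.

In either case, two turns multiply $M$ by at most $5/12$. •

The second lemma supplies the rotating signal. It has no finite-dimensional analogue, since an inward field on a finite-dimensional ball has a rest point.

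**Lemma 2:** There are globally Lipschitz maps $Y:\ell^2\to\ell^2$ and $\Pi:\ell^2\to D$, with $Y(y)=-y$ for $|y|\ge6$, and a constant $T_0$, with the following property. For every solution of $dy/d\sigma=Y(y)$ with $|y(0)|\le6$, there are at most two intervals that cover $\mathbb R^+$ up to a set of measure at most $T_0$, and on each of which $\Pi(y(\sigma))=e^{i(\sigma+\theta_0)}$ for some constant $\theta_0$.

**Proof:** *Step 1: coordinates near a cone.* The curve

$$\gamma(s)=e^{-s^2/2}\big(s^j/\sqrt{j!}\big)_{j\ge0},\qquad s\in\mathbb R,$$

satisfies $\langle\gamma(s),\gamma(t)\rangle=e^{-(s-t)^2/2}$. Its derivatives therefore have constant norms, with $|\gamma|=|\gamma'|=1$ and $|\gamma''|=\sqrt3$. Also $\gamma(s)\to0$ weakly as $|s|\to\infty$, and $\gamma(0)$ is the first basis vector $e_0$. Define the continuous, positively homogeneous functions

$$\rho(y)=\sup_s\langle y,\gamma(s)\rangle\in[0,|y|],\qquad d(y)=(|y|^2-\rho(y)^2)^{1/2},$$

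and let $U=\{\rho>1/4,\ d<1/20\}$.

For $y\in U$ the supremum is attained at some $s$. The vector $y^\perp=y-\rho\gamma(s)$ has norm $d$ and is orthogonal to $\gamma(s)$ and $\gamma'(s)$. For $t\ne s$, Taylor's formula gives

$$\langle y,\gamma(t)\rangle\le\rho e^{-(t-s)^2/2}+d\min\{1,(t-s)^2\}<\rho,$$

because $1-e^{-r^2/2}\ge\frac13\min\{1,r^2\}$. Thus $s=s(y)$ is unique. Furthermore,

$$J:=-\langle y,\gamma''(s)\rangle\ge\rho-\sqrt3\,d>1/8.$$

The implicit function theorem, applied to $\langle y,\gamma'(s)\rangle=0$, shows that $s$, $\rho$ and $d^2$ are smooth on $U$, with

$$\nabla s=\gamma'(s)/J,\qquad \nabla\rho=\gamma(s),\qquad \nabla d^2=2y^\perp.\tag{16}$$

*Step 2: a field with two rest points.* Choose a Lipschitz function $Q$, supported in $[1/2,5]$, such that $\varphi(\rho)=Q(\rho)-\rho$ is negative on $(0,1)\cup(4,\infty)$ and positive on $(1,4)$. Put $N=4\max Q^2>1$. Choose a bounded Lipschitz function $S(\rho,s)$ such that:

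- $S=0$ for $\rho\notin[1/3,5]$;
- $S=1$ for $\rho\in[3,9/2]$;
- $S=-\chi_3(\rho)\operatorname{sat}(Ns)$ for $\rho\le5/2$, where $\chi_3$ is a cutoff equal to $1$ on $[1/2,5/2]$.

Let $\chi_4$ be a cutoff equal to $1$ for $d\le1/40$ and to $0$ for $d\ge1/30$. Define

$$Y_0(y)=-y+\chi_4(d)\big[Q(\rho)\gamma(s)+S(\rho,s)J\gamma'(s)\big]\tag{17}$$

on $U$, and $Y_0(y)=-y$ elsewhere. The added term is supported in the closed subset $\{1/3\le\rho\le5,\ d\le1/30\}$ of $U$. By (16), $Y_0$ is globally Lipschitz. Along its solutions, (16) and homogeneity give

$$d'=-d,\qquad \rho'=\varphi(\rho)\ \text{ if }d\le\tfrac1{40},\qquad s'=S(\rho,s)\ \text{ if }d\le\tfrac1{40},\ y\in U.\tag{18}$$

The rest points are the sink $0$ and the saddle $e_0$.

*Step 3: cancellation of the rest points.* For small $\epsilon\in(0,1/40)$, consider the cylinder

$$Z=\{ae_0+v:\ v\perp e_0,\ -1<a<2,\ |v|<\epsilon\}.$$

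On $Z\cap U$ we have $a\le\rho\le ae^{-s^2/2}+\epsilon$, hence $a>0$, and $d<\epsilon$. So $s$ and $\rho-a$ tend to zero uniformly with $\epsilon$. Take $\epsilon$ so small that $|s|\le1/N$ on $Z\cap U$, and that $Jae^{-s^2/2}\ge1/8$ wherever also $\rho\ge1/2$. Since $|\langle v,\gamma(s)\rangle|\le|v||s|$ and $\langle v,\gamma'(s)\rangle=ase^{-s^2/2}$, we get

$$\langle v,Y_0\rangle\le-|v|^2+|Q||v||s|-\chi_3NJae^{-s^2/2}s^2\le-\tfrac12|v|^2.\tag{19}$$

The final bound also holds on $Z\setminus U$.

For $a\le2$ we have $Y_0(ae_0)=\varphi(a)e_0$. Since $Y_0$ is Lipschitz, we may decrease $\epsilon$ so that $\langle e_0,Y_0\rangle$ has a positive lower bound on the part of $Z$ where $a\notin(-1/2,3/2)$.

Let $B\ge0$ be a Lipschitz function supported in $\{-3/4\le a\le7/4,\ |v|\le3\epsilon/4\}$. Choose it so large that $\langle e_0,Y_0\rangle+B\ge1$ on $\{-1/2\le a\le3/2,\ |v|\le\epsilon/2\}$. Set $Y=Y_0+Be_0$.

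By (19), every solution of $Y$ in $Z$ leaves $Z$ through the face $a=2$, within a uniformly bounded time. It is then in $\{\rho\ge2,\ d\le1/40\}$. This set misses the support of $B$ and is forward invariant by (18). After a further bounded time the solution enters, and never leaves,

$$\Omega_+=\{3\le\rho\le9/2,\ d\le1/40\}.$$

On this set $s'=1$.

*Step 4: all solutions.* Let $|y(0)|\le6$. Until it meets $Z$, the solution follows $Y_0$. We examine this part of the solution. After a bounded time, $d\le\epsilon/2$. From then on $\rho\ge\epsilon/2$, since otherwise $y\in Z$.

By (18), $\rho$ is now monotone and spends a bounded time outside $[3/4,3/2]\cup[3,9/2]$. If it reaches the second interval, the solution stays in $\Omega_+$. On

$$\Omega_-=\{3/4\le\rho\le3/2,\ d\le1/40\}$$

we have $s'=-\operatorname{sat}(Ns)$, so $|s|'=-1$ while $|s|\ge1$. The time spent there with $|s|<1$ is bounded. Indeed, $|s|\le\epsilon/4$ would give $|y-\rho e_0|\le\rho|s|+d<\epsilon$, and hence $y\in Z$.

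Consequently, apart from a set of uniformly bounded measure, each solution consists of at most one interval in $\Omega_-$ with $|s|'=-1$ and a final interval in $\Omega_+$. Let $\chi_-$ and $\chi_+$ be cutoffs with disjoint supports in $[1/2,5]$, equal to $1$ on $[3/4,3/2]$ and $[3,9/2]$ respectively. The required map is

$$\Pi=\chi_4(d)\big[\chi_-(\rho)e^{-i|s|}+\chi_+(\rho)e^{is}\big],$$

extended by zero outside $U$. •

**Proof of Theorem 1:**

**(ii) or (iii) implies (i).** Under (ii), start the closed loop at $(\xi,0)$. The solution depends continuously on $\xi$, by Gronwall's inequality on shells and by (4) near the origin.

Under (iii), take the histories $x\equiv\xi$ and $\eta\equiv0$. Let $z$ vanish on $[-4h,-h]$ and be affine on $[-h,0]$, with $z(0)$ given by (5b). This initial history is continuous in $\xi$ and vanishes at $\xi=0$.

In both cases, let $u_\xi$ be the input produced by the closed loop. Since $|K|$ is bounded by a $K_\infty$ function of the norm of its argument, (2) follows from (4) or (6).

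**(i) implies (ii).** The controller state is $(\zeta,z)\in\mathbb R^n\times\ell^2\cong\ell^2$. For $X\ne0$ put $y=z/V(X)$ and $p=\Pi(y)$. For $X=0$ and $z\ne0$ put $|y|=\infty$.

Let $\lambda_1(|y|)$ be a cutoff equal to $1$ on $[0,7]$ and to $0$ on $[8,\infty]$. Let $\lambda_2(|y|)$ be a cutoff equal to $0$ on $[0,6]$ and to $1$ on $[7,\infty]$. Define

$$u=\lambda_1k,\qquad \dot\zeta=\lambda_1\nu g,\qquad \dot z=\lambda_1\nu\big[VY(y)+(\Lambda-c_1\lambda_2)z\big]-\lambda_2z,\tag{20}$$

with zero right-hand sides at the origin.

These maps are continuous at the origin by Lemma 1(a),(b). On the part of a shell where $|y|\le9$, $X$ ranges over a compact subset of $\mathbb R^{2n}\setminus\{0\}$. Where $|y|\ge8$, the maps are linear. Hence (20) is regular.

Where $|y|>7$, we have

$$\dot z=-\big[1+\lambda_1\nu(1+c_1-\Lambda)\big]z.$$

There $|z|$ decays at least as fast as $e^{-t}$, and $V<|z|/7$.

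In the cone $|y|\le7$, the state $X$ obeys (7), and (8) gives

$$\dot y=\nu Y(y)-\lambda_2(1+c_1\nu)y.$$

The cone is therefore forward invariant. Within $\sigma$-time $\ln(7/6)$ we have $|y|\le6$, and from then on $dy/d\sigma=Y(y)$. Apply (9) on the intervals given by Lemma 2, and (8) elsewhere. With $\sigma=0$ at the first instant in the cone, we obtain

$$V(X(\sigma))\le Ce^{-c\sigma}V(X(0)),\tag{21}$$

where $C\ge1$ is independent of the solution.

Thus $\mathcal V=\max\{V,|z|/7\}$ satisfies $\mathcal V(t)\le C\mathcal V(t')$ for $t\ge t'$. In particular, solutions are bounded and cannot leave the origin. By regularity they are unique in forward time and extend to $\mathbb R^+$.

Given $0<r<R$, the function $\nu$ has a positive lower bound on $\{r\le V\le CR\}\times D$. The decay outside the cone and (21) then show that every solution with $\mathcal V(0)\le R$ reaches $\mathcal V\le r$ within a time depending only on $r$ and $R$. Afterwards $\mathcal V\le Cr$. Since $\mathcal V$ lies between two $K_\infty$ functions of the norm, (4) follows.

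**(i) implies (iii).** A scalar state $b$ with $db/d\sigma=-c_2b$ is a clock that tends to zero, provided $b>0$. We use the delay line to produce a positive threshold that lifts $b$ above zero and then decays faster than $b$.

*Step 1: the controller.* Let $\eta=(\zeta,a,b)\in\mathbb R^{n+2}$, $c_2=c_1+1$ and $A=(a^2+V^2)^{1/2}$. When $A(t)>0$, define

$$w^t(s)=\frac{z(s)}{\max\{A(s),e^{-8}A(t)\}},$$

$$\varepsilon(t)=\min_{s,s'\in[t-4h,t-h]}\Big\{\frac{|s-s'|}h+\big(1-|w^t(s)-w^t(s')|\big)^+\Big\}.\tag{22}$$

This is a continuous functional of the history. Since histories are continuous, $0<\varepsilon\le1$.

Let $\chi$ be a cutoff equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/4,\infty)$. Let $[b]$ be the point of $[-V,V]$ nearest to $b$. The controller is

$$z(t)=A(t)\sin^2\!\big(22\pi[w^t(t-h)+\ln A(t)]\big),\tag{23a}$$

$$h\dot a=\chi(\varepsilon)A-(1-\chi(\varepsilon))a,\tag{23b}$$

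$$h\dot b=-c_2h\nu[b]-(b-[b])+\min\{V,(V-b/\varepsilon)^+\},\tag{23c}$$

$$u=k(X,p),\qquad \dot\zeta=\nu g,\qquad p=\chi\Big(\frac b{8\varepsilon V}\Big)e^{-i(\ln b)/c_2},\tag{23d}$$

with $p=0$ for $b\le0$.

At $X=0$, set $u=0$, $\dot\zeta=0$ and $h\dot b=-b$. At $A=0$, also set $z(t)=0$ and $\dot a=0$. By Lemma 1(a), these extensions are continuous and the functionals are bounded on bounded sets. So (23) has the form (5).

Suppose for now that along the solution

$$c_2h\nu\le1/8.\tag{24}$$

Step 4 will justify this. Measure time in units of $h$. Then (8) and (23b) give $|\dot V|\le V/8$ and $|\dot A|\le2A$. Hence neither $V$ nor $A$ can reach or leave zero.

On each interval $[j,j+1]$, the delayed data are known. The equations for $(x,\eta)$ are then ordinary differential equations, locally Lipschitz in the state where $X\ne0$. The same is true of their restrictions to the invariant sets $\{X=0,\ a\ne0\}$ and $\{A=0\}$. This gives local existence and uniqueness. Continuous dependence follows from uniqueness and the Arzelà–Ascoli theorem, applied to $(x,\eta)$ on each step.

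*Step 2: decay of the threshold.* Assume $A>0$ and put $w=z/A$. Then $0\le w\le1$ for $t\ge0$. For $t\ge4$, we have $w^t=w$ in (22). For $t\ge1$,

$$w(t)=\sin^2\!\big(22\pi[w(t-1)+\ln A(t)]\big).\tag{25}$$

Call an interval a *sweep* if $w$ takes the values $0$ and $1$ at its two ends. If the square bracket in (25) changes by at least $j/44$ across an interval, then that interval contains $j-1$ sweeps with disjoint interiors, by the intermediate value theorem.

Suppose $t\ge4$ and $\varepsilon(t)\le1/4$. Let $I$ be the interval joining a minimizing pair in (22). Its length is at most $\varepsilon(t)$, and $w$ changes by at least $3/4$ across it. Since $\ln A$ is $2$-Lipschitz, the bracket changes by at least $1/4=11/44$ across $I+1$. Hence $I+1$ contains a sweep of length at most $\varepsilon(t)/10$. By induction, $I+j$ contains a sweep of length at most $10^{-j}\varepsilon(t)$ for every $j\ge1$.

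For $t'\ge t$ and $j=\lfloor t'-t\rfloor$, one of the intervals $I+j$ and $I+j+1$ lies in $[t'-4,t'-1]$. Therefore

$$\varepsilon(t')\le10^{-\lfloor t'-t\rfloor}\varepsilon(t).\tag{26}$$

We claim that $\varepsilon(t)\le1/4$ for some $t\in[4,23]$. Otherwise $\dot a=A$ on this interval. Writing $\vartheta=a/A$, and reading $\dot V/V$ as $0$ if $V\equiv0$, we have

$$\dot\vartheta=(1-\vartheta^2)(1-\vartheta\dot V/V),\qquad \frac d{dt}\ln A=\vartheta+(1-\vartheta^2)\dot V/V.$$

So $\vartheta$ is nondecreasing and spends less than $2$ units of time in $[-1/2,1/2]$. Consequently $[4,22]$ contains an interval of length $8$ across which $\ln A$ changes by at least $2$.

Across that interval the bracket in (25) changes by at least $1$. It therefore contains a sweep of length at most $8/43<1/4$. One unit of time after this sweep ends, $\varepsilon<1/4$, which is a contradiction.

Thus, for all $t\ge24$, (26) applies, $\varepsilon\le1/40$, and $\dot a=-a$.

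*Step 3: the clock starts.* Assume $V>0$. By (8) and (23c), the set $|b|\le V$ is forward invariant. Outside it, $|b|$ is nonincreasing and

$$\frac d{dt}(|b|-V)\le-(|b|-V)-h\nu V.\tag{27}$$

Let $t_1$ be the first time with $|b|\le V$, if there is one, and put $r=b/V$. After $t_1$, whenever $r\le\varepsilon/2$,

$$\dot r\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14.$$

Hence $r(t_2)\ge\varepsilon(t_2)/2$ at some $t_2\in[t_1+24,t_1+29]$. From then on $r>0$ and $\dot r\ge-r/4$. Comparison with (26) gives $r\ge2\varepsilon$ for all $t\ge t_2+1$.

For $t\ge t_1+30$, equations (23c,d) therefore reduce to $db/d\sigma=-c_2b$ and $p=e^{i(\sigma+\theta_0)}$. By (24), $\sigma$ increases by at most $4$ on $[t_1,t_1+30]$. Now (8) and (9) give

$$V(t)\le Ce^{-c(\sigma(t)-\sigma(t_1))}V(t_1),\qquad t\ge t_1,\tag{28}$$

with $C\ge1$ independent of $h$ and of the initial history.

*Step 4: conclusion.* Before $t_1$ we have $V<|b|\le|b(0)|$. Together with (28), this shows that $\max\{V,|b|\}$ never exceeds $C$ times any earlier value. The same holds when $V\equiv0$.

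Given $R$, let $R'$ bound $\max\{V,|b|\}$ on $|(x,\eta)|\le R$. Choose $h$ so that (24) holds on $\{0<V\le2CR'\}$. The estimate just proved keeps every solution in $\{V\le CR'\}$, which justifies (24).

Also $|z|\le A$ for $t\ge0$, $A(t)\le e^{48}A(0)$ for $t\le24$, and $\dot a=-a$ afterwards. Solutions are therefore complete, uniformly bounded and uniformly stable.

Finally, $a$ and $(|b|-V)^+$ decay exponentially. While $V\ge r_0>0$, $\nu$ has a positive lower bound. By (27) and (28), this can last only a uniformly bounded time. Hence $\max\{V,|b|\}\le2r_0$ is reached within a uniformly bounded time, and $\max\{V,|b|\}\le2Cr_0$ thereafter. This proves uniform attractivity, and so (6). •

## III. APPLICATIONS

We first show that the controller in (ii) tolerates errors, including errors in its own integrators.

**Corollary 1:** Let a regular controller satisfy (4), and let $0<r<R$. There is $\delta>0$ such that every solution of

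$$\dot x=f(x,K(x+e_1,z))+e_2,\qquad \dot z=L(x+e_1,z)+e_3,\tag{29}$$

with $|W(0)|\le R$ and measurable errors $|e_j(t)|\le\delta$, satisfies $|W(t)|\le\beta(|W(0)|,t)+r$.

**Proof:** Choose $r_1>0$ with $\beta(r_1,0)+r_1\le r$, and $T$ with $\beta(R,T)<r_1/2$. Since $K$ and $L$ are uniformly continuous on bounded sets, the errors amount to an additive perturbation that tends to zero with $\delta$.

Apply Gronwall's inequality on the shell $r_1/2\le|W|\le\beta(R,0)+r_1$. For small $\delta$, a perturbed solution starting in $r_1\le|W|\le R$ stays within $r_1/2$ of the nominal solution from the same point, as long as $t\le T$ and $|W|\ge r_1$. It therefore enters $|W|<r_1$ by time $T$. Applying this to the initial arc and to every later excursion from that ball proves the estimate. •

Consider next the driftless system

$$\dot x=\sum_{j=1}^mu_jf_j(x),\qquad x\in\mathbb R^n.\tag{30}$$

**Corollary 2:** Suppose the $f_j$ are smooth and their Lie algebra has rank $n$ at every $x\ne0$. Then (30) satisfies (ii) and (iii) of Theorem 1.

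**Proof:** Under these hypotheses, Coron [6] proved that a smooth time-periodic feedback, vanishing at $x=0$, makes the origin globally asymptotically stable. By periodicity the stability is uniform. The inputs generated by this feedback give Property 1. •

In particular, a continuous time-invariant feedback globally and robustly stabilizes the nonholonomic integrator

$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1u_2-x_2u_1.$$

**Remark 3:** If the requirement of Property 1 holds for just one $R$, then (ii) holds with (4) restricted to small initial states. To see this, omit the gluing in Step 1 of Lemma 1 and obtain (12) for small $\zeta$. Extend $P$ and $v$ smoothly, keeping $P\ge1$ and the bound on $v$. Then (8) is unchanged and (9) holds for small $V$, which is all the local argument needs. This covers every system that is locally continuously reachable in the sense of [7], in every dimension.

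The next statement shows that delays alone, without the algebraic loop (5b), do not suffice for Theorem 1. It is the classical fixed point argument behind Brockett's condition, applied to retarded controllers

$$u=K(t,x_t,\eta_t),\qquad \dot\eta=L(t,x_t,\eta_t),\qquad \eta\in\mathbb R^l.\tag{31}$$

Here $K$ and $L$ are continuous, $T$-periodic in $t$, bounded on bounded sets, and zero at the zero history. This class includes all continuous periodic feedbacks of finite order.

**Proposition 1:** Suppose (31) makes the zero solution locally uniformly asymptotically stable. Then, for every $r>0$ and every sufficiently small $e\in\mathbb R^n$, the system $\dot x=f(x,u)+e$ has a $T$-periodic trajectory with $|x|,|u|\le r$. If (31) is time-invariant, the trajectory and its input can be taken constant, so Brockett's condition holds.

**Proof:** We use Horn's theorem [17]. Let $S_0\subset S_1\subset S_2$ be nonempty convex sets in a Banach space, with $S_0,S_2$ compact and $S_1$ open in $S_2$. If a continuous map $\Phi$ satisfies $\Phi^j(S_1)\subset S_2$ for all $j$, and $\Phi^j(S_1)\subset S_0$ for all large $j$, then $\Phi$ has a fixed point in $S_0$.

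Write the closed loop as $\dot W=F(t,W_t)$. Choose $r_2\le r$ so that $|K|\le r$ on $\|W_t\|\le r_2$. Extend $F$ from this ball by radial retraction, so that $|F|\le M-1$ for some $M$. Choose $r_1<r_2$ and a multiple $T_1$ of $T$ such that $\|W_0\|\le r_1$ implies $\|W_t\|\le r_2/2$ for $t\ge0$ and $\|W_t\|\le r_1/4$ for $t\ge T_1$.

Let $S_0,S_1,S_2$ consist of the $M$-Lipschitz histories with norm $\le r_1/2$, $<r_1$ and $\le r_2$, respectively. By the Arzelà–Ascoli theorem, there is $\delta\in(0,1/2)$ with the following property. If $W_0\in S_1$ and $|\dot W-F|\le2\delta$, then $W_t\in S_2$ on $[0,2T_1]$ and $W_t\in S_0$ on $[T_1,2T_1]$. By iteration, $W_t\in S_0$ for all $t\ge T_1$.

Let $|e|\le\delta$. Using a partition of unity, approximate $F$ uniformly within $\delta'\le\delta$ by a locally Lipschitz $T$-periodic functional $F'$. Horn's theorem applies to the period map of $\dot W=F'+(e,0)$. As $\delta'\to0$, a subsequence of the resulting periodic solutions converges to the required one.

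In the time-invariant case, choose $F'$ time-invariant and use the periods $T_1/j$, with the same $\delta$. As $j\to\infty$, a subsequence converges to a constant solution. •

Finally, the time-invariant controllers of Theorem 1 can stabilize systems that periodic feedback cannot.

**Proposition 2:** The system

$$\dot x_1=x_2,\qquad \dot x_2=u,\qquad \dot x_3=u^2-x_2^3\tag{32}$$

satisfies (ii) and (iii) of Theorem 1. No controller (31), of any order, delay or period, makes it locally uniformly asymptotically stable.

**Proof:** For smooth $\psi$ supported in $[0,1]$, put

$$I(\psi)=\int\big[(\psi'')^2-(\psi')^3\big]\,dt.$$

Small and large positive multiples of a function with $\int(\psi')^3\,dt>0$ give functions $\psi_+$ and $\psi_-$ with $I(\psi_+)>0>I(\psi_-)$.

Given $\xi$, first steer $(x_1,x_2)$ to zero on $[0,1]$ by a bounded input that is linear in $(\xi_1,\xi_2)$. Then $x_3(1)=c(\xi)$, where $c$ is continuous and $c(0)=0$. If $c=0$, continue with $u=0$. Otherwise, choose $\psi\in\{\psi_+,\psi_-\}$ with $cI(\psi)<0$, and apply

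$$u(t)=\lambda^3\psi''(\lambda(t-1)),\qquad \lambda=|c/I(\psi)|^{1/5}.$$

Then $x_1=\lambda\psi(\lambda(t-1))$, and the total change in $x_3$ is $\lambda^5I(\psi)=-c$.

The state is thus zero for $t\ge1+1/\lambda$. For $t\ge1$, both the state and the input are $O(\lambda+\lambda^5)$. The input is therefore continuous in $\xi$, also where $c=0$. Convergence is uniform, since at time $t>1$ either the state is zero or $\lambda<1/(t-1)$. This proves Property 1.

Now suppose that (31) stabilizes (32) with period $T$. Apply Proposition 1 with $r<4\pi^2/T^2$ and $e=(0,0,\delta)$, $\delta>0$. On the resulting periodic trajectory, $x_2=\dot x_1$ has mean zero. Wirtinger's inequality gives

$$0=\int_0^T(u^2-x_2^3+\delta)\,dt\ge\Big(\frac{4\pi^2}{T^2}-r\Big)\int_0^Tx_2^2\,dt+\delta T>0,$$

which is a contradiction. •

**Remark 4:** No result of [1] was used above. In particular, Property 1 cannot be obtained from pointwise stabilizability of a factorization $f=A(x)x+B(x)u$, the hypothesis of [1, Proposition 2]. That hypothesis does not even imply asymptotic controllability. Following [18], take $B=0$ and $A(x)=\begin{pmatrix}-1&x_1^2\\0&-1\end{pmatrix}$. Every $A(x)$ is Hurwitz, but $y=x_1x_2$ satisfies $\dot y=y(y-2)$ and diverges when $y(0)>2$.
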